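\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newenvironment{proof}{\par\noindent\textbf{Proof}\ }{\hfill$\blacksquare$\par\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\title{How many moments can be used to compare\\ two contaminated samples?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two samples, possibly paired, are observed with additive noises of known moments. Pommeret (2011) tests the equality of the latent distributions by comparing deconvolved moments, whose number is selected from $\{1,\dots,d(n)\}$ by the Schwarz rule. His $\chi^2_1$ null limit requires $d(n)=o(\sqrt{\log n})$ and a moment condition that excludes Gaussian and Poisson noises. We determine how fast $d(n)$ may grow. For all log-concave signals and noises, and any pairing, the limit holds when $d(n)\le(1/4-\eps)\log n$, and the constant $1/4$ is optimal. For Gaussian noises with unequal variances we find the threshold for each log-concave signal: below it the limit is $\chi_1^2$, and above it the true null hypothesis is rejected with probability tending to one. The threshold is $\frac12\log n$ for normal, $\frac1\pi\log n$ for Laplace and $\frac14\log n$ for exponential signals. Under exponential moment conditions without shape constraints, the optimal order is $\log n/\log\log n$.
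\end{abstract}

\noindent\textbf{Keywords} contaminated data; data-driven smooth test; two sample test; weighted polynomials

\section{Introduction}

Let $(X_1,U_1),\dots,(X_n,U_n)$ be independent copies of
\begin{equation}\label{model}
X=Y+Z\qquad\text{and}\qquad U=V+W,
\end{equation}
where the noises $Z$ and $W$ have known moments and the signals $Y$ and $V$ may be dependent. The problem is to test
\[
H_0:\ \mathcal L_Y=\mathcal L_V\qquad\text{against}\qquad H_1:\ \mathcal L_Y\ne\mathcal L_V .
\]
Pommeret (2011, journal version 2013) proposed a smooth test in the sense of Neyman (1937). His statistic $T_n(k)$ compares estimates of the first $k$ moments of $Y$ and $V$. As in Ledwina (1994), the order is replaced by a value $S_n\le d(n)$ selected by the Schwarz rule. The test can detect a difference in any moment only if $d(n)\to\infty$. The main result of Pommeret (2011, Theorem 2) is that $T_n(S_n)$ is then still asymptotically $\chi^2_1$ under $H_0$, subject to two assumptions. These force $d(n)=o(\sqrt{\log n})$, and one of them fails as soon as a noise is Gaussian or Poisson (see Remark \ref{rem1}). Our aim is to find the true range of $d(n)$, leaving the statistic and the selection rule unchanged.

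Data driven tests for one contaminated sample were studied by Langovoy (2007), with a bounded number of components, and by Pommeret (2009). Conditions requiring a power of the dimension to be $o(\log n)$ remain in use for data driven smooth tests (see Huang and Song, 2026). Without contamination, Zhou et al.\ (2017) handle a growing dimension with a different two-sample statistic, and Lee et al.\ (2020) treat contaminated samples through characteristic functions. The statistic $T_n(k)$ is the squared norm of a self-normalized sum. Cai and Fang (2026) give normal approximations for such sums in any dimension under a third moment condition, which stops short of the threshold found here (see Remark \ref{rem3}). Our sufficient conditions borrow from the stability analysis of least squares by Cohen et al.\ (2013); matching instability results for Jacobi weights are due to Xu and Zhang (2024). To our knowledge, the point at which the present test breaks down has not been located before.

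We cover the following situations.
\begin{itemize}
\item \emph{Arbitrary distributions.} One Lindeberg type condition, weaker than the assumptions of Pommeret (2011), gives the $\chi^2_1$ limit (Theorem \ref{th1}). Under mild conditions it allows $d(n)$ of order $\log n/\log\log n$, and this order is optimal (Theorem \ref{th2}).
\item \emph{Log-concave distributions.} One may take $d(n)\le(1/4-\eps)\log n$, whatever the signal, the noises and the pairing (Theorem \ref{th3}).
\item \emph{Gaussian noises with unequal variances.} For each log-concave signal there is a threshold at which the asymptotic level jumps from its nominal value to one (Theorem \ref{th4}). This is our main result. For the usual signals the threshold is an explicit multiple of $\log n$ that does not depend on the variances (Corollary \ref{cor1}).
\item \emph{Identical noises.} If the signals are exchangeable, no restriction on $d(n)$ is needed (Proposition \ref{prop1}).
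\end{itemize}

Section 2 recalls the test. Section 3 contains the limit theorems and their proofs. The thresholds are computed in Section 4, and Section 5 discusses what remains open.

\section{Statistical method}

We assume that $(Y,V)$, $Z$ and $W$ are mutually independent with finite moments of all orders, and that $\Var(X-U)>0$. Unless stated otherwise, $\P$ and $\E$ refer to a fixed distribution satisfying $H_0$. We write
\[
L=\log n .
\]
The letters $c,C$ denote positive constants that may depend on the distributions and on $\eps$, and may change from line to line. Estimates involving $n$ are meant for large $n$, and w.h.p.\ means with probability tending to one.

The map $a\mapsto\E a(\cdot+Z)$ preserves the leading term of a polynomial. Hence there are unique monic polynomials $P_i,Q_i$ of degree $i$ with $\E P_i(y+Z)=\E Q_i(y+W)=y^i$. Put
\[
\xi_s(k)=\big(P_i(X_s)-Q_i(U_s)\big)_{1\le i\le k},\qquad \Sigma(k)=\E\,\xi_1(k)\xi_1(k)^\top,
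\]
\[
J_n(k)=\frac1{\sqrt n}\sum_{s=1}^n\xi_s(k),\qquad \widehat\Sigma_n(k)=\frac1n\sum_{s=1}^n\xi_s(k)\xi_s(k)^\top .
\]
The statistic and the selection rule are
\[
T_n(k)=J_n(k)^\top\widehat\Sigma_n(k)^{-1}J_n(k),\qquad
S_n=\min\Big\{\mathop{\mathrm{argmax}}_{1\le k\le d(n)}\big(T_n(k)-kL\big)\Big\},
\]
with the Moore--Penrose inverse if $\widehat\Sigma_n(k)$ is singular.

Let $\cG_k$ be the span of the functions $P_i(x)-Q_i(u)$, $i\le k$. It consists of all $g(x,u)=a(x)-b(u)$, where $a,b$ are polynomials of degree at most $k$ with $\E a(\cdot+Z)=\E b(\cdot+W)$. Each such $g(X,U)$ is centered, and conditioning on $(Y,V,W)$ gives
\begin{equation}\label{condvar}
\E g(X,U)^2\ge\E\,\Var\big(a(Y+Z)\mid Y\big).
\end{equation}
Now $T_n(k)$ is the squared norm of the projection of $(1,\dots,1)^\top$ on the column space of the matrix with rows $\xi_s(k)^\top$. Thus, with $0/0=0$,
\begin{equation}\label{var}
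T_n(k)=\max_{g\in\cG_k}\frac{\big(\sum_sg(X_s,U_s)\big)^2}{\sum_sg(X_s,U_s)^2}.
\end{equation}
The definition of $S_n$ shows that, for $k\le d(n)$,
\begin{equation}\label{sel}
\{S_n=k\}\subset\{T_n(k)\ge(k-1)L\}\qquad\text{and}\qquad T_n(S_n)\ge T_n(k)-kL .
\end{equation}

We call the sequence $d(n)$ \emph{admissible} if $\P(S_n=1)\to1$. In that case the central limit theorem for $T_n(1)$ shows that $T_n(S_n)$ converges in distribution to $\chi^2_1$. A sequence smaller than an admissible one is admissible.

\section{Data driven approach}

\subsection{The case where the distributions are arbitrary}

When $\Sigma(k)$ is invertible, define the leverage
\[
\Lambda_k=\xi_1(k)^\top\Sigma(k)^{-1}\xi_1(k)=\max\big\{g(X_1,U_1)^2:\ g\in\cG_k,\ \E g(X,U)^2=1\big\}.
\]
We use the following condition.
\begin{description}
\item[(B)] $\Sigma(d(n))$ is invertible and $\E\big[\Lambda_{d(n)}\ind\{\Lambda_{d(n)}>n/L^2\}\big]\to0$.
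\end{description}
Its second part holds if $\E\Lambda_{d(n)}^{1+\delta}=o\big((n/L^2)^{\delta}\big)$ for some $\delta>0$.

\begin{rmk}\label{rem1}
With $d=d(n)$, Pommeret (2011) assumes
\begin{description}
\item[(A1)] $d^2/\E\lambda_{\min}(\widehat\Sigma_n(d))=o(L)$,
\item[(A2)] $k^{-1}\sum_{i\le k}\E(P_i(X)-Q_i(U))^4\le M$ for all $k$.
\end{description}
By concavity, $\E\lambda_{\min}(\widehat\Sigma_n(d))\le\lambda_{\min}(\Sigma(d))\le\Sigma(1)$. So these assumptions give $d=o(\sqrt L)$ and $\E\Lambda_d^2\le Md^2/\lambda_{\min}(\Sigma(d))^2=o(L^2)$. In particular they imply (B), for which $\E\Lambda_d^2=o(n/L^2)$ is enough.

If $Z$ is Gaussian or Poisson, every monic polynomial of degree $i$ in $Z$ has second moment at least $i!\,\Var(Z)^i$, the squared norm of the monic Hermite or Charlier polynomial. By (\ref{condvar}), (A2) then fails.
\end{rmk}

\begin{thm}\label{th1}
Under (B), the sequence $d(n)$ is admissible.
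\end{thm}

\begin{proof}
Write $d=d(n)$ and $B=n/L^2$, and let $\delta_n$ be the expectation in (B). Then $d=\E\Lambda_d\le B+\delta_n\le n$. Orthonormalizing the coordinates of $\xi_s(d)$ in their natural order gives centered vectors $\eta_s$ with identity covariance and $\|\eta_1\|^2=\Lambda_d$. It changes none of the $T_n(k)$. Put $\bar\eta_s=\eta_s\ind\{\|\eta_s\|^2\le B\}$, so that $\E\bar\eta_s\bar\eta_s^\top\succeq(1-\delta_n)I_d$.

As in Cohen et al.\ (2013), we use the matrix Chernoff inequality (Tropp, 2012). It states that if $A$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, and $\nu=\lambda_{\min}(\E A)$, then $\P(\lambda_{\min}(A)\le\nu/2)\le de^{-\nu/(8B)}$. Therefore, w.h.p.,
\[
\frac1n\sum_s\eta_s\eta_s^\top\succeq\frac1n\sum_s\bar\eta_s\bar\eta_s^\top\succeq\frac13I_d .
\]
Let $\zeta=n^{-1/2}\sum_s(\bar\eta_s-\E\bar\eta_s)$, and let $\zeta(k)$ be the vector of its first $k$ coordinates. Since $\E\|n^{-1/2}\sum_s\eta_s-\zeta\|^2\le\delta_n$, we have w.h.p.
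\[
T_n(k)\le6\|\zeta(k)\|^2+6\qquad\text{for all }k\le d .
\]
The vector $\omega$ of the first $k$ coordinates of $\bar\eta_1-\E\bar\eta_1$ has covariance $\Omega\preceq I_k$ and satisfies $\|\omega\|^2\le4B$. Hence $\E\|\zeta(k)\|^2\le k$ and
\[
\Var\|\zeta(k)\|^2\le n^{-1}\E\|\omega\|^4+2\,\mathrm{tr}\,\Omega^2\le4Bk/n+2k\le3k .
\]
By (\ref{sel}) and Chebyshev's inequality,
\[
\P(S_n\ge2)\le o(1)+\sum_{k=2}^d\P\Big(\|\zeta(k)\|^2\ge k+\frac{kL}{13}\Big)\le o(1)+\frac C{L^2}\sum_{k\le n}\frac1k\to0 .
\]
\end{proof}

The next result applies to continuous and discrete signals alike.

\begin{thm}\label{th2}
(i) Assume that $\E\exp(|Y|^\beta+|Z|^\beta+|W|^\beta)<\infty$ for some $\beta>0$, and that the law of $Z$ is Poisson or has a nonzero absolutely continuous component. Then there is $c>0$ such that every $d(n)\le c\log n/\log\log n$ is admissible.

(ii) There is a null model satisfying these assumptions in which $T_n(S_n)\to\infty$ in probability along a subsequence whenever $d(n)\ge5\log n/\log\log n$.
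\end{thm}

\begin{proof}
(i) Let $k\ge2$. For a polynomial $p$ of degree at most $k$, let $\|p\|$ be the Euclidean norm of its coefficients. The absolute moments of order $j\le4k$ of $X,U,Z,W$ are at most $A^j$, with $A=k^C$. The map $a\mapsto\E a(\cdot+Z)$ equals $\sum_j\E(Z^j)\partial^j/j!$. Its inverse is $\sum_j\tilde z_j\partial^j$, where $|\tilde z_j|\le(2A)^j$ by induction. Both maps thus have norm at most $k^{Ck}$, and the same holds for $W$. In particular $\E\|\xi_1(k)\|^4\le k^{Ck}$.

There are $k+1$ subsets of $[-Ck,Ck]$, at mutual distances at least $c/k$, each containing $Z$ with probability at least $k^{-Ck}$. In the Poisson case, take $\{0\},\dots,\{k\}$. Otherwise, take a bounded set of positive measure on which the density of the continuous component is bounded below, cut it into $2k+1$ consecutive pieces of equal measure, and keep every other piece. Each subset contains a point where $p^2\le k^{Ck}\E p(Z)^2$. Lagrange interpolation at these points gives $\|p\|^2\le k^{Ck}\E p(Z)^2$.

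Choose $y_*$ with $\P(|Y|\le y_*)\ge1/2$. Let $\theta\in\R^k$, $a=\sum_i\theta_iP_i$ and $|y|\le y_*$, and put $p(z)=a(y+z)-\E a(y+Z)$. The $\theta_i$ are the nonconstant coefficients of $x\mapsto\E p(x-y+Z)$, so $\|\theta\|\le k^{Ck}\|p\|$. Now (\ref{condvar}) gives $\lambda_{\min}(\Sigma(k))\ge k^{-Ck}$. Hence $\E\Lambda_k^2\le k^{Ck}$, which is at most $\sqrt n$ if $k\le cL/\log L$ with $c$ small. Theorem \ref{th1} applies.

(ii) Take $W=0$ and $Z$ standard normal. Let $Y,V$ be independent, equal to $R_i=2^{2^i}$ with probability $e^{-R_i}$ for $i\ge1$, and to $0$ otherwise. Let $R=R_i\to\infty$ and $n=\lceil R^3e^R\rceil$, so that $L\sim R$. The following events hold w.h.p.:
\begin{itemize}
\item each latent sample takes the value $R$ between $R^3/2$ and $2R^3$ times, and its other values lie in $[0,\sqrt R]$;
\item $|Z_s|\le2\sqrt R$ for all $s$, and $|Z_s|\le3\sqrt{\log R}$ whenever $Y_s=R$.
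\end{itemize}
Put $j=\lceil2R/\log R\rceil$, $\ell=\lceil\log^2R\rceil$, $a(x)=x^{2j}(x-R)^{2\ell}$ and $b=\E a(\cdot+Z)$. Then $b(R)\ge R^{2j}\ell!/2$. If $|x-R|\le3\sqrt{\log R}$, then
\[
a(x)/b(R)\le C(9\log R)^\ell/\ell!\le R^{-4}.
\]
If $|x|\le3\sqrt R$ and $0\le u\le\sqrt R$, then $a(x)$ and $b(u)$ are at most $(CR)^j(2R)^{2\ell}\le e^{-2R+o(R)}b(R)$. Consequently, w.h.p.,
\[
\sum_s\Big|\frac{b(U_s)-a(X_s)}{b(R)}-\ind\{U_s=R\}\Big|=o(1).
\]
By (\ref{var}), $T_n(2j+2\ell)\ge R^3/3$ w.h.p. Since $2j+2\ell\le5L/\log L$, the claim follows from (\ref{sel}).
\end{proof}

\subsection{The case where the distributions are log-concave}

We say that a random variable $X$ is \emph{nearly log-concave} if it has a density $f$ with $ce^{-\phi}\le f\le Ce^{-\phi}$, where $\phi:\R\to[0,\infty]$ is convex and lower semicontinuous with $\min\phi=0$. We fix one such $\phi$ and call it the potential of $X$. Convolution preserves log-concavity, so $X$ and $U$ are of this type whenever $Y$, $Z$ and $W$ have log-concave densities.

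The sets $I(t)=\{\phi\le t\}$ are compact intervals. By convexity, for $t\ge1$ and fixed $\tau>0$,
\begin{equation}\label{level}
|I(t)|\ge c,\qquad I(t)\subset[-Ct,Ct],\qquad\int e^{-\tau(\phi(x)-t)_+}dx\le C_\tau t .
\end{equation}
In particular $\P(X\notin I(t))\le Cte^{-t}$. Define the \emph{critical degree}
\[
m(t)=\min\Big\{\deg q:\ \begin{array}{l}q\text{ is a nonzero real polynomial and }q^2e^{-\phi}\text{ attains}\\ \text{its maximum over }\R\text{ at a point where }\phi\ge t\end{array}\Big\},
\]
with $\min\emptyset=\infty$. Informally, $n$ observations fill the interval $I(\log n)$, and $m(\log n)$ is the first degree at which a weighted polynomial can live outside their range. The study of where weighted polynomials live goes back to Mhaskar and Saff (1984) and Rakhmanov (1984); see Saff and Totik (1997). We prove directly the facts that we need.

We use three classical inequalities (see Borwein and Erd\'elyi, 1995). Let $I$ be an interval of length $D$, and put $G(x)=2\,\mathrm{arcsinh}\sqrt{\mathrm{dist}(x,I)/D}$. If $\deg p\le k$, then
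\begin{equation}\label{markov}
\max_Ip^2\le\frac{(k+1)^2}D\int_Ip^2,\qquad\max_I|p'|\le\frac{2k^2}D\max_I|p|,
\end{equation}
\begin{equation}\label{cheb}
|p(x)|\le e^{kG(x)}\max_I|p|\qquad(x\in\R).
\end{equation}
The Chebyshev polynomial $\cC_j$ of $I$ has its $j$ zeros in $I$. It satisfies $|\cC_j|\le1$ on $I$ and $|\cC_j|=\cosh(jG)$ outside $I$.

\begin{lem}\label{lem1}
Let $X$ be nearly log-concave and $k\ge1$. Put
\[
K_k(x)=\max\{a(x)^2:\ \deg a\le k,\ \E a(X)^2=1\}.
\]
(i) For all $t>0$, $m(t)\ge t/4$.

\noindent(ii) Let $0<\eps<1$ and $\tau=\eps/(1+\eps)$. If $t>4/\eps^2$ and $k\le(1-\eps)m(t)$, then
\[
\E K_k(X)^{1+\tau/2}\le Ck^3te^{\tau t/2}.
\]
(iii) If $\deg a\le k$, then $c\,\Var\,a(X)\le\E a'(X)^2\le Ck^7\,\Var\,a(X)$.
\end{lem}

\begin{proof}
(i) Let $q$ have degree $j$, and let $q^2e^{-\phi}$ be maximal at a point where $\phi$ takes the value $S>0$. After an affine change of variable, this point is $S$ and $\phi(0)=0$. Then $\phi(x)\le x$ on $[0,S]$, so the maximum of $q(x)^2e^{-x}$ over $[0,S]$ is attained at $S$. The function
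\[
F(z)=q\big(S(2+z+1/z)/4\big)\,z^{-j}e^{-S(1+1/z)/4}
\]
is analytic for $|z|\ge1$, including at infinity. Moreover $|F(e^{i\theta})|^2=q(x)^2e^{-x}$ with $x=S(1+\cos\theta)/2$. By the maximum principle, $|F(z)|\le|F(1)|$ for real $z>1$. Hence $F'(1)/F(1)=S/4-j\le0$.

(ii) Let $\deg a\le k$. We first show that
\begin{equation}\label{decay}
a(x)^2e^{-\phi(x)}\le4e^{-\tau(\phi(x)-t)_+}\max_{I(t)}a^2e^{-\phi}.
\end{equation}
Normalize the maximum to be $1$, and take $I=I(t)$ and $j=\lceil\eps k\rceil$. By (i), $m(t)>\eps^{-2}$, so $k+j<m(t)$. The maximum of $(a\cC_j)^2e^{-\phi}$ is therefore attained in $I$ and is at most $1$. Outside $I$ this gives $a^2e^{-\phi}\le4e^{-2\eps kG}$, while (\ref{cheb}) gives $a^2e^{-\phi}\le e^{t-\phi+2kG}$. Multiplying the first bound by the $\eps$th power of the second proves (\ref{decay}).

If $\phi(x)<\infty$, then (\ref{markov}) applied on $I(\max(\phi(x),1))$ gives
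\begin{equation}\label{nik}
a(x)^2e^{-\phi(x)}\le Ck^2\,\E a(X)^2,\qquad a'(x)^2e^{-\phi(x)}\le Ck^6\,\E a(X)^2 .
\end{equation}
Together with (\ref{decay}), this yields $K_k\le Ck^2e^{\phi-\tau(\phi-t)_+}$ on $\{\phi<\infty\}$. Thus
\[
K_k^{1+\tau/2}e^{-\phi}\le Ck^3e^{\tau t/2}e^{-\tau(\phi-t)_+/2},
\]
and we integrate using (\ref{level}).

(iii) Every log-concave probability measure satisfies a Poincar\'e inequality (Bobkov, 1999). This property is preserved when the density is multiplied by a function bounded above and away from zero, which gives the first inequality. For the second, apply (\ref{decay}) to $a'$ with $\eps=1/2$ and $t=17k$, as (i) permits. By (\ref{level}) and (\ref{nik}), $\E a'(X)^2\le Ck^7\E a(X)^2$. Finally replace $a$ by $a-\E a(X)$.
\end{proof}

\begin{thm}\label{th3}
Let $X$ and $U$ be nearly log-concave, with critical degrees $m_X$ and $m_U$. Assume either that $X$ and $U$ are independent, or that $Z$ and $W$ are nearly log-concave. Let $0<\eps<1$. Then $d(n)$ is admissible if $d(n)=n^{o(1)}$ and
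\[
d(n)\le(1-\eps)\min\big\{m_X((1-\eps)L),\,m_U((1-\eps)L)\big\}.
\]
In particular, $d(n)$ is admissible whenever $\limsup d(n)/\log n<1/4$.
\end{thm}

\begin{proof}
Let $k=d(n)$ and $g=a-b\in\cG_k$. Since $\E a(X)=\E b(U)$, we may subtract this constant from both polynomials and assume that it is zero. We claim that
\begin{equation}\label{lowvar}
\E g(X,U)^2\ge ck^{-7}\big(\E a(X)^2+\E b(U)^2\big).
\end{equation}
This is clear under independence. Otherwise, (\ref{condvar}) and Lemma \ref{lem1}(iii), applied first to $Z$ and then to $X$, give
\[
\E g(X,U)^2\ge ck^{-7}\E a'(X)^2\ge ck^{-7}\E a(X)^2,
\]
and the same argument applies to $b$.

By (\ref{lowvar}), $\Sigma(k)$ is invertible and $\Lambda_k\le Ck^7\big(K_k^X(X_1)+K_k^U(U_1)\big)$. Lemma \ref{lem1}(ii) with $t=(1-\eps)L$ gives $\E\Lambda_k^{1+\tau/2}\le n^{(1-\eps)\tau/2+o(1)}$. Hence (B) holds. The last assertion follows from Lemma \ref{lem1}(i).
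\end{proof}

\subsection{The case where the noises differ by a Gaussian term}

We now show that the critical degree is the threshold of the test under the following condition.
\begin{description}
\item[(G)] $X$ and $U$ are nearly log-concave, and $Z$ has the law of $W+Z_0$, where $Z_0$ is a nondegenerate normal variable independent of $W$.
\end{description}
Up to exchanging the two samples, (G) covers every log-concave signal observed with Gaussian noises of unequal variances. The pairing is arbitrary.

\begin{thm}\label{th4}
Assume (G). Let $m$ be the critical degree of $X$, and let $0<\eps<1$. Under $H_0$:

\noindent(i) if $d(n)\le(1-\eps)\,m((1-\eps)\log n)$, then $d(n)$ is admissible, so that $T_n(S_n)$ converges in distribution to $\chi^2_1$;

\noindent(ii) if $d(n)\ge(1+\eps)\,m((1+\eps)\log n)$, then $T_n(S_n)\to\infty$ in probability.
\end{thm}

Inconsistency of $\widehat\Sigma_n(k)$ would not be enough for (ii), as Proposition \ref{prop1} below shows. We need a function $g\in\cG_k$ whose dominant part has one sign on the sample and is spread over enough observations to beat the penalty. We start from a polynomial that is small on the range of the $X_s$ and large just beyond it. Gaussian smoothing carries the large values into the range of the $U_s$. A differential operator then moves them away from the sparse ends of that range.

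\medskip
\begin{proof}
Translating $W$ and rescaling all variables do not change $T_n(k)$ or $m$. So we may assume that $Z_0$ is standard normal, with density $\gamma$. Put $\cH F(u)=\E F(u+Z_0)$. Then
\[
\cG_k=\{a(x)-\cH a(u):\ \deg a\le k\},
\]
and $X$ has the law of $U+Z_0$, with $Z_0$ independent of $U$. Let $\phi$ and $\psi$ be the potentials of $X$ and $U$. The density of $X$ is $f(x)=\E\gamma(x-U)$, so $c|x|-C\le\phi(x)\le C(1+x^2)$. Comparison with the point $\sqrt j$ shows that any maximizer of $x^{2j}e^{-\phi(x)}$ satisfies $|x|\ge c\sqrt j$. Therefore
\begin{equation}\label{mbound}
t/4\le m(t)\le Ct^2\qquad(t\ge1).
\end{equation}

(i) Let $k=d(n)$ and $g=a-\cH a\in\cG_k$, with $\E a(X)=0$. Represent $Z$ as the sum of a copy of $W$ and of $Z_0$, and condition on everything except $Z_0$. Lemma \ref{lem1}(iii), applied to $Z_0$ and then to $X$, gives $\E g(X,U)^2\ge ck^{-7}\E a(X)^2$. Since $(\cH a)^2\le\cH(a^2)$, we obtain
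\[
\Lambda_k\le Ck^7\big(K_k^X(X_1)+\cH K_k^X(U_1)\big).
\]
By Jensen's inequality, the moment of order $1+\tau/2$ of the second term is at most that of the first. We conclude as in Theorem \ref{th3}, because $k\le CL^2$.

(ii) Put
\[
k=m((1+\eps)L),\qquad\ell=\lceil\sqrt k\,\log^4L\rceil,\qquad\mu=L+2\log L,
\]
\[
I=\{\phi\le\mu\}=[R-D,R],\qquad J=\{\psi\le L+4\log L\}=[u_-,u_+].
\]
Then $L/4\le k\le CL^2$ and $c\sqrt L\le D\le CL$, and both intervals lie in $[-CL,CL]$. By (\ref{level}),
\begin{equation}\label{range}
\P(X\notin I)\le\frac C{nL},\qquad\P(U\notin J)\le\frac C{nL^3}.
\end{equation}
So w.h.p.\ all the $X_s$ lie in $I$ and all the $U_s$ lie in $J$. Below, $G$ and $\cC_j$ refer to $I$.

Let $\tilde f(x)=\E[\gamma(x-U)\ind_J(U)]$. The identity $\gamma(z+y)\gamma(z-y)=e^{-y^2}\gamma(z)^2$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{semi}
F(R+y)F(R-y)\ge e^{-y^2}F(R)^2\qquad\text{for }F=f\text{ and for }F=\tilde f .
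\end{equation}

\emph{Step 1: a polynomial that is large just outside $I$.}
By the definition of $k$, there is a polynomial $q$ of degree $k$ with $q^2e^{-\phi}\le1$ on $\R$, and with equality at a point $x_1$ where $\phi(x_1)\ge(1+\eps)L$. Reflecting all variables if necessary, we assume that $x_1>R$.

Let $h$ be the right derivative of $\phi$ at $R$, so that $\phi(R+y)\ge\mu+hy$ for all real $y$. Put $\Delta=\phi(x_1)-\mu\ge\eps L/2$. By (\ref{cheb}), $\Delta\le2kG(x_1)\le4k\sqrt{(x_1-R)/D}$. Hence
\[
h\le\frac\Delta{x_1-R}\le\frac{16k^2}{D\Delta}\le\frac{Ck^2}{DL}.
\]
Also, (\ref{semi}) with $F=f\le1$ and $y=\sqrt L$ gives $\phi(R+\sqrt L)\le CL$, so $h\le C\sqrt L$. The geometric mean of the two bounds yields $h\le CkL^{-1/4}D^{-1/2}$. Set $y_0=L^{1/4}$ and $\Gamma=k\sqrt{y_0/D}$. Then $\Gamma\ge cL^{1/8}\sqrt k$ and $hy_0\le CL^{-1/8}\Gamma$, so that
\begin{equation}\label{small}
hy_0+y_0^2+\ell\log L=o(\Gamma).
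\end{equation}

By Chebyshev's alternation theorem, there is a polynomial $q_1$ of degree $k$ such that $q_1e^{-\phi/2}$ is bounded by $1$ in absolute value on $I$ and takes alternately the values $\pm1$ at $k+1$ points of $I$. All zeros of $q_1$ lie between these points. Lagrange interpolation at these points gives $|q(x_1)|\le|q_1(x_1)|$. To the right of the last alternation point, $\log q_1^2-\phi$ is concave. It vanishes at that point and is nonnegative at $x_1$, so it is nonnegative at $R$. Thus $|q_1|\ge e^{\mu/2}$ on $[R,\infty)$.

Choose an integer $j\in[\eps k/4,\eps k/2]$ with $k+j$ even, and let $N=\pm q_1\cC_j$ have positive leading coefficient. Since $G(R+y_0)\ge\sqrt{y_0/D}$,
\begin{equation}\label{N}
N^2\le e^\phi\ \text{ on }I,\qquad N\ge0\ \text{ outside }I,\qquad N\ge\sqrt n\,e^{c\Gamma}\ \text{ on }[R+y_0,\infty).
\end{equation}

\emph{Step 2: the function $g$.}
Let $\cR F(x)=xF(x)-F'(x)$. Gaussian integration by parts gives $\cH\cR F(u)=u\,\cH F(u)$. Put
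\[
r(u)=\big((u_+-u)(u-u_-)\big)^\ell,\qquad a=r(\cR)N,\qquad g(x,u)=a(x)-\cH a(u).
\]
Then $\cH a=r\,\cH N$, and $g\in\cG_{k'}$ with $k'=k+j+2\ell\le(1+\eps)k\le d(n)$.

Take $\chi:\R\to[0,1]$ of class $C^{2\ell}$, equal to $1$ near $I$ and to $0$ at distance more than $L^{-4}$ from $I$, with $|\chi^{(i)}|\le L^{Ci}$ for $i\le2\ell$. For instance, convolve the indicator of the $L^{-4}/2$-neighborhood of $I$ with $2\ell+1$ centered uniform densities of width $L^{-4}/(2\ell+2)$. Set $a_0=r(\cR)(\chi N)$.

For $x\in I$, repeated use of (\ref{markov}) on $\{\phi\le\max(\phi(x),1)\}$ gives
\[
|N^{(i)}(x)|\le CL^{Ci}e^{\phi(x)/2}.
\]
By (\ref{cheb}) this bound extends to the support of $\chi$, where $(k+j)G\le C$. So the derivatives of $\chi N$ of order at most $2\ell$ are bounded by $L^{C\ell}e^{\phi/2}$. Each of the $2\ell$ factors $\cR-u_\pm$ uses one derivative and multiplies such a bound by at most $C(L+\ell)$. Hence $|a_0|\le L^{C\ell}e^{\phi/2}$ on a support of length at most $CL$, and $\E a_0(X)^2\le L^{C\ell}$. The variable $a_0(X)-\cH a_0(U)$ is therefore centered, with variance at most $L^{C\ell}$.

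Define
\[
B=\cH\big((1-\chi)N\big)+\frac1n,\qquad w=rB .
\]
By (\ref{N}), $B>0$, and $w\ge0$ on $J$. Since $a=a_0$ on $I$ and $\cH a_0=r\,\cH(\chi N)$, we have w.h.p., for all $s$,
\begin{equation}\label{dec}
g(X_s,U_s)=\rho_s-w(U_s),\qquad\rho_s=a_0(X_s)-\cH a_0(U_s)+r(U_s)/n .
\end{equation}
As $0\le r\le L^{C\ell}$ on $J$, Markov's inequality gives w.h.p.
\begin{equation}\label{rho}
\Big|\sum_s\rho_s\Big|+\Big(\sum_s\rho_s^2\Big)^{1/2}\le\sqrt n\,L^{C\ell}.
\end{equation}

\emph{Step 3: the function $w$ peaks where observations are numerous.}
Let $M=\sqrt k\log L$. For $u\in J$, (\ref{cheb}) gives $|N(u+z)|\le n\big(C(L+|z|)\big)^{2k}$. Therefore
\[
\int_{|z|>M}|z|\,|N(u+z)|\,\gamma(z)\,dz\le e^{-M^2/4}L^{Ck}\le\frac1n .
\]
Since $B'(u)=\int z\,((1-\chi)N)(u+z)\gamma(z)\,dz$ and $(1-\chi)N\ge0$, it follows that
\begin{equation}\label{lip}
|B'|\le MB\qquad\text{on }J .
\end{equation}

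For $p=1,2$, let $u_p$ maximize $w^pe^{-\psi}$ on $J$. It is an interior point of $J$. We claim that
\begin{equation}\label{inside}
\psi(u_p)\le L-\log^2L .
\end{equation}
Suppose not. Let $\psi(u_0)=0$, and assume that $u_p>u_0$, the other case being symmetric. By convexity,
\[
\frac{u_+-u_p}{u_p-u_0}\le\frac{\psi(u_+)-\psi(u_p)}{\psi(u_p)}\le\frac{3\log^2L}L .
\]
Thus $u_+-u_p\le(u_p-u_-)/2$ and $u_+-u_p\le C\log^2L$. As $\psi$ is nondecreasing on $[u_0,u_p]$, maximality forces $(\log w)'(u_p)\ge0$. But (\ref{lip}) gives
\[
(\log w)'(u_p)\le M-\frac\ell{2(u_+-u_p)}\le\sqrt k\,(\log L-c\log^2L)<0 .
\]
This contradiction proves (\ref{inside}).

For $u\in J$, consider the interval $J_u=(1-L^{-3})u+L^{-3}\{\psi\le1\}\subset J$, of length at least $cL^{-3}$. Convexity, (\ref{lip}) and the bounds $ML^{-2}\le1$, $\ell L^{-3}\le1$ show that
\begin{equation}\label{local}
\psi\le\psi(u)+1,\qquad B\ge cB(u),\qquad r\ge(1-L^{-3})^{2\ell}r(u)\ge c\,r(u)\qquad\text{on }J_u .
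\end{equation}
The number of $U_s$ in $J_{u_p}$ is binomial with mean at least $cnL^{-3}e^{-\psi(u_p)}$, and this tends to infinity by (\ref{inside}). Hence, w.h.p.,
\begin{equation}\label{A}
A:=\sum_sw(U_s)\ge cnL^{-3}w(u_p)e^{-\psi(u_p)},\qquad p=1,2 .
\end{equation}
Moreover $\E[w(U)^2\ind_J(U)]\le CLw(u_2)^2e^{-\psi(u_2)}$. By Markov's inequality, $\sum_sw(U_s)^2\le nL^2w(u_2)^2e^{-\psi(u_2)}$ w.h.p. With (\ref{A}) for $p=2$ and (\ref{inside}), we get w.h.p.
\begin{equation}\label{ess}
\frac{A^2}{\sum_sw(U_s)^2}\ge cnL^{-8}e^{-\psi(u_2)}\ge cL^{-8}e^{\log^2L}.
\end{equation}

\emph{Step 4: the sum $A$ dominates the remainders.}
Let $u_*$ maximize $Be^{-\psi}$ on $J$. The midpoint of $J_{u_*}$ is at distance at least $cL^{-3}$ from $u_\pm$, so $r\ge L^{-C\ell}$ there. Evaluating $we^{-\psi}$ at this midpoint, and using (\ref{local}) and then (\ref{N}), we obtain
\begin{align*}
w(u_1)e^{-\psi(u_1)}&\ge L^{-C\ell}\,\E[B(U)\ind_J(U)]\ge L^{-C\ell}\int(1-\chi)N\tilde f\\
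&\ge L^{-C\ell}\sqrt n\,e^{c\Gamma}\int_{y_0}^{2y_0}\tilde f(R+y)\,dy .
\end{align*}
By (\ref{range}), $\tilde f(R)\ge f(R)-\P(U\notin J)\ge ce^{-\mu}$. Also $\tilde f(R-y)\le f(R-y)\le Ce^{-\mu+hy}$. Hence (\ref{semi}) gives $\tilde f(R+y)\ge ce^{-\mu-hy-y^2}$. From (\ref{small}) and (\ref{A}) for $p=1$, we conclude that w.h.p.
\begin{equation}\label{big}
A\ge\sqrt n\,e^{c\Gamma}.
\end{equation}

By (\ref{small}), (\ref{dec}), (\ref{rho}), (\ref{ess}) and (\ref{big}), we have w.h.p.
\[
\Big|\sum_sg(X_s,U_s)\Big|\ge\frac A2,\qquad\Big(\sum_sg(X_s,U_s)^2\Big)^{1/2}\le\frac A{2L^2}.
\]
Then $T_n(k')\ge L^4$ by (\ref{var}). Finally (\ref{sel}) gives $T_n(S_n)\ge L^4-CL^3$ w.h.p.
\end{proof}

\subsection{The case where the noises are identical}

The breakdown in Theorem \ref{th4} occurs however small the variance of $Z_0$ is. It disappears when this variance is zero and the signals are exchangeable, by the sign symmetry argument of Eaton and Efron (1970).

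\begin{prop}\label{prop1}
If $Z$ and $W$ have the same law and $(Y,V)$ is exchangeable, then every sequence $d(n)$ is admissible.
\end{prop}

\begin{proof}
Here $P_i=Q_i$ and $(X,U)$ is exchangeable, so $\xi_s(k)$ is symmetric. Thus $T_n(k)$ has the law of $\|\Pi\sigma\|^2$, where $\Pi$ is a random orthogonal projection of rank at most $k$ and $\sigma$ is an independent uniform vector in $\{-1,1\}^n$. If $\zeta$ is an independent standard normal vector, then
\[
\E e^{\|\Pi\sigma\|^2/4}=\E e^{\langle\Pi\zeta,\sigma\rangle/\sqrt2}\le\E e^{\|\Pi\zeta\|^2/4}\le2^{k/2}.
\]
By (\ref{sel}), $\P(S_n\ge2)\le\sum_{k\ge2}2^{k/2}n^{-(k-1)/4}\to0$.
\end{proof}

\begin{rmk}
The consistency property of Pommeret (2011) holds for every $d(n)\to\infty$. Indeed, if $\E Y^q\ne\E V^q$ for some $q$, then (\ref{var}) and the law of large numbers give $T_n(q)\ge cn$ w.h.p. By (\ref{sel}), $T_n(S_n)\to\infty$ in probability.
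\end{rmk}

\section{Illustration}

We compute the critical degree for potentials with power growth. Put
\[
\kappa_\alpha=\frac{\Gamma((\alpha+1)/2)}{\sqrt\pi\,\Gamma(\alpha/2)},\qquad\text{so that}\quad\kappa_1=\frac1\pi,\quad\kappa_2=\frac12,
\]
where $\Gamma$ now denotes Euler's function. For exact powers these constants are those of Mhaskar and Saff (1984). The proof below adapts the classical argument based on the Ullman distribution (see Saff and Totik, 1997).

\begin{prop}\label{prop2}
Let $\phi$ be a finite potential with $\phi(x)\sim c_0x^\alpha$ as $x\to+\infty$, where $\alpha\ge1$ and $c_0>0$. Then $m(t)\sim\kappa t$ as $t\to\infty$, with

\noindent(a) $\kappa=\kappa_\alpha$ if $\phi(-x)\sim c_0x^\alpha$ as $x\to+\infty$;

\noindent(b) $\kappa=\kappa_{2\alpha}/2$ if $\phi(-x)/x^\alpha\to\infty$ as $x\to+\infty$.
\end{prop}

\begin{proof}
Take $I=[-1,1]$ and $\Omega=\R$ in case (a), and $I=[0,1]$ and $\Omega=[0,\infty)$ in case (b). The function $G$ of $I$ extends to $\mathbb C$ as the Green function of $\mathbb C\setminus I$ with pole at infinity. Put
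\[
v(z)=\int_0^1G(z/b)\,\alpha b^{\alpha-1}db .
\]
Then $v$ is continuous, it is harmonic off $I$, and $v(z)-\log|z|$ is bounded at infinity. A change of variable shows that $v(x)=|x|^\alpha v(1)$ on $I$ and $v(x)<|x|^\alpha v(1)$ on $\Omega\setminus I$. In case (a), $G(x)=\mathrm{arccosh}\,x$ for $x\ge1$, and integration by parts gives
\[
v(1)=\int_0^1\frac{b^{\alpha-1}}{\sqrt{1-b^2}}\,db=\frac1{2\kappa_\alpha}.
\]
In case (b), $G(x)=2\,\mathrm{arccosh}\sqrt x$, which gives $v(1)=1/\kappa_{2\alpha}$. So $2v(1)=1/\kappa$ in both cases. Define $\rho$ by $c_0\rho^\alpha=k/\kappa$. As $k\to\infty$, $\phi(\rho x)/k\to2v(1)|x|^\alpha$ uniformly on compact subsets of $\Omega$.

\emph{Lower bound.} Let $\deg q\le k$ and $q^2e^{-\phi}\le1$, with equality at $\rho x_k$. Then $\log|q(\rho z)|\le k(v(z)+o(1))$ on $I$, and hence on $\mathbb C$ by the maximum principle. Thus $\phi(\rho x_k)\le2k(v(x_k)+o(1))$. This forces $x_k$ to be bounded, with all its limit points in $\Omega$, and then in $I$. Since $v\le v(1)$ on $I$, we get $\phi(\rho x_k)\le(1+o(1))k/\kappa$. Taking $k=m(t)$, which tends to infinity, gives $m(t)\ge(1-o(1))\kappa t$.

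\emph{Upper bound.} Fix $\eps>0$, and put $k=\lceil(1+\eps)\kappa t\rceil$ and $v_\eps=v+\eps G$. Since $G(y)\ge c\sqrt{y-1}$ for $1\le y\le2$, there are $y>1$ and $\delta>0$ with $v_\eps(y)\ge y^\alpha v(1)+2\delta$. For an integer $H$, let $b_i=(i/H)^{1/\alpha}$ and
\[
p(x)=\cC_{\lfloor\eps k\rfloor}(x)\prod_{i=1}^H\cC_{\lfloor k/H\rfloor}(x/b_i).
\]
For real $x$, $H^{-1}\sum_iG(x/b_i)$ is a lower Riemann sum for $v(x)$. So $\log|p|\le kv_\eps$ on $\R$. If $H$ is fixed large enough, then also $\log|p(y)|\ge k(v_\eps(y)-\delta)$ for large $k$.

The set $I(t)/\rho$ is contained in $I$ in case (a), and in $[-o(1),1]$ in case (b). Hence $\log p(x)^2-\phi(\rho x)$ is at most $o(k)$ on this set, while it is at least $\delta k$ at $y$. The maximum of $p(\cdot/\rho)^2e^{-\phi}$ is therefore attained where $\phi>t$. Thus $m(t)\le(1+\eps)k$.
\end{proof}

\begin{cor}\label{cor1}
Let $Z$ and $W$ be nondegenerate Gaussian noises with unequal variances. Let $Y$ and $V$ be arbitrarily paired, with a common law listed in Table \ref{tab}. If $\limsup d(n)/\log n<\kappa$, then $T_n(S_n)$ converges in distribution to $\chi_1^2$. If $\liminf d(n)/\log n>\kappa$, then $T_n(S_n)\to\infty$ in probability. In particular, the constant $1/4$ in Theorem \ref{th3} cannot be increased.
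\end{cor}

\begin{table}[ht]
\caption{The threshold $\kappa\log n$ for Gaussian noises with unequal variances}\label{tab}
\begin{center}
\begin{tabular}{lc}
\hline
Law of the signal & $\kappa$\\
\hline
Normal & $1/2$\\
Any law with bounded support & $1/2$\\
Laplace or logistic & $1/\pi$\\
Gamma with shape at least $1$ & $1/4$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{proof}
We may assume that $Z$ has the larger variance $\sigma^2$. Except in the second row, $X$ and $U$ are log-concave. If $Y$ is bounded, its conditional law given $X=x$ concentrates at an endpoint of its support as $x\to\pm\infty$. Hence the density $f$ of $X$ satisfies
\[
(-\log f)''(x)=\sigma^{-2}-\sigma^{-4}\Var(Y\mid X=x)\to\sigma^{-2}.
\]
So $(-\log f-A)_+$ is convex for a large constant $A$, and it is a potential of $X$. The same argument applies to $U$. Thus (G) holds in every row.

The first two rows fall under case (a) of Proposition \ref{prop2} with $\alpha=2$. The third falls under case (a) with $\alpha=1$, and the last under case (b) with $\alpha=1$. It remains to apply Theorem \ref{th4}.
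\end{proof}

Consider the four null models simulated in Pommeret (2011), none of which satisfies (A2). In MOD1 and MOD2 the signal is $\chi^2_2$ and the Gaussian noises have unequal variances, so the threshold is $\frac14\log n$. In MOD3 the noises have the same law, and for independent samples every $d(n)$ is admissible. MOD4 has a binomial signal and Poisson noises, and is covered by Theorem \ref{th2}(i).

\begin{rmk}\label{rem3}
The normal approximation of Cai and Fang (2026, Theorem 1.1) requires $\E\Lambda_k^{3/2}=O(\sqrt n)$. The normalized Hermite polynomial of degree $k$ has third absolute moment $2^{3k/2+o(k)}$ (Larsson-Cohn, 2002). For independent normal samples, their condition thus forces $k\le(1+o(1))\log n/(3\log2)\approx0.48\log n$, which is below the threshold $\frac12\log n$.
\end{rmk}

\section{Discussion}

The choice $d(n)=\lceil c\log n\rceil$ with $0<c<1/4$ gives a test that has the correct asymptotic level in every log-concave model and is consistent against any difference in moments. No constant larger than $1/4$ has this property. When the samples are independent and the noises can be simulated, the restriction can be avoided at the price of extra noise. One adds an independent copy of $W$ to each $X_s$ and an independent copy of $Z$ to each $U_s$, and Proposition \ref{prop1} applies.

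Our results are asymptotic, and the estimates in the proof of Theorem \ref{th4}(ii) take effect only for very large $n$. They do not contradict the good empirical levels reported by Pommeret (2011) for $n\le200$ and $d(n)=10$. We have not studied the behavior inside the critical window, nor the exact threshold when the noises differ by a non-Gaussian term.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bobkov, S.G., 1999. Isoperimetric and analytic inequalities for log-concave probability measures. The Annals of Probability 27, 1903--1921.

Borwein, P., Erd\'elyi, T., 1995. Polynomials and Polynomial Inequalities. Springer, New York.

Cai, Z.-J., Fang, X., 2026. Third-moment $p$-Wasserstein bounds for self-normalized central limit theorems. arXiv:2612.12753.

Cohen, A., Davenport, M.A., Leviatan, D., 2013. On the stability and accuracy of least squares approximations. Foundations of Computational Mathematics 13, 819--834.

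Eaton, M.L., Efron, B., 1970. Hotelling's $T^2$ test under symmetry conditions. Journal of the American Statistical Association 65, 702--711.

Huang, S., Song, X., 2026. Detecting copula structural changes: a smooth testing approach. arXiv:2610.09351.

Langovoy, M., 2007. Data-driven efficient score tests for deconvolution problems. arXiv:0707.0861.

Larsson-Cohn, L., 2002. $L^p$-norms of Hermite polynomials and an extremal problem on Wiener chaos. Arkiv f\"or Matematik 40, 133--144.

Ledwina, T., 1994. Data-driven version of Neyman's smooth test of fit. Journal of the American Statistical Association 89, 1000--1005.

Lee, D., Lahiri, S.N., Sinha, S., 2020. A test of homogeneity of distributions when observations are subject to measurement errors. Biometrics 76, 821--833.

Mhaskar, H.N., Saff, E.B., 1984. Extremal problems for polynomials with exponential weights. Transactions of the American Mathematical Society 285, 203--234.

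Neyman, J., 1937. Smooth test for goodness of fit. Skandinavisk Aktuarietidskrift 20, 149--199.

Pommeret, D., 2009. Testing distribution in deconvolution problems. arXiv:0901.4186.

Pommeret, D., 2011. Comparing two contaminated samples. arXiv:1105.1536.

Pommeret, D., 2013. A two-sample test when data are contaminated. Statistical Methods and Applications, doi:10.1007/s10260-013-0235-6.

Rakhmanov, E.A., 1984. On asymptotic properties of polynomials orthogonal on the real axis. Mathematics of the USSR-Sbornik 47, 155--193.

Saff, E.B., Totik, V., 1997. Logarithmic Potentials with External Fields. Springer, Berlin.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 389--434.

Xu, Z., Zhang, X., 2024. Stability of least squares approximation under random sampling. arXiv:2407.10221.

Zhou, W.-X., Zheng, C., Zhang, Z., 2017. Two-sample smooth tests for the equality of distributions. Bernoulli 23, 951--989.
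\par}

\end{document}
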